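\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fp}{\mathfrak{p}}

\title{\bf On the Non-Oscillation of Finite-Time Convergent Gradient Flows:\\ The Arnold--Thom and Finiteness Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescaled gradient flows can reach a minimizer of an analytic function in finite time. We study how they arrive. We prove that a convergent gradient trajectory of a real-analytic function enters and leaves each subanalytic set only finitely many times, in every dimension and for every analytic Riemannian metric. This is the finiteness, or non-oscillation, conjecture for gradients. It implies the Arnold--Thom conjecture, which asserts that the unit tangent of the trajectory has a limit. The theorem holds more generally for every $C^2$ function definable in a polynomially bounded o-minimal structure, and it covers unbounded trajectories. For finite-time flows it rules out spiraling and infinite switching at the settling time, and it shows that the forward Euler scheme is first-order consistent on the whole trajectory.
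\end{abstract}

\section{Introduction}
Let $f$ be a cost function on an open subset of $\R^n$. The basic continuous-time method for minimizing it is the \emph{gradient flow} (GF)
\begin{equation}\label{eq:GF}
\dot x=-\nabla f(x).
\end{equation}
The $q$-\emph{rescaled} gradient flow ($q$-RGF) \cite{WWJ} follows the same curves at a different speed:
\begin{equation}\label{eq:RGF}
\dot x=F_q(x)\triangleq-\frac{\nabla f(x)}{|\nabla f(x)|^{\frac{q-2}{q-1}}},\qquad q\in(1,\infty].
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and $q=\infty$ gives the unit-speed flow of \cite{Cortes}. If $f$ is gradient dominated of an order below $q$, then \eqref{eq:RGF} reaches the minimizer at a finite time $t^\star$ \cite{RB}. By the {\L}ojasiewicz inequality, this applies near every local minimizer of an analytic function once $q$ is large.

Zhang, Benosman and Romero \cite{ZBR} compare such flows with their forward Euler discretizations. Their closeness theorem gives no order in the stepsize. The field $F_q$ need not be Lipschitz at the minimizer, and even the order of consistency depends on how the solution behaves as $t\to t^\star$. A Lyapunov inequality cannot settle this. For example, the planar system $\dot r=-1$, $\dot\theta=1/r$ is finite-time stable, but its solutions turn infinitely often before they stop. This leads to the following question: \textit{can the gradient flow of an analytic function oscillate infinitely often as it arrives?}

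This is a long-standing problem in singularity theory. The \emph{Arnold--Thom conjecture} \cite{Arnold,CM} says that $\dot x/|\dot x|$ has a limit. Equivalently, the solution of the $\infty$-RGF is $C^1$ up to its settling time. The stronger \emph{finiteness} or \emph{non-oscillation conjecture} (see \cite{KMP,Moussu,GS}) says that the trajectory meets each subanalytic set in finitely many arcs and points.

\subsection{Contribution}
We prove both conjectures. Theorem~\ref{thm:main} establishes non-oscillation for a class of functions that contains the semialgebraic and the globally subanalytic ones. Corollary~\ref{cor:analytic} gives the classical statements. Corollary~\ref{cor:RGF} applies them to the $q$-RGF and its Euler scheme.

The proof approximates the trajectory by tame manifolds of increasing dimension. In suitable coordinates on a thin tube around such a manifold, the transverse motion is again a gradient flow, up to errors controlled by the variation of bounded functions on the base. We show that the rescaled transverse position has finite length. Its limit yields a closer manifold or one of higher dimension, and a maximality argument concludes.

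\subsection{Related Work}
{\L}ojasiewicz \cite{Loj} proved that an analytic gradient trajectory with a limit point has finite length and converges. Kurdyka \cite{Kur} extended this to o-minimal structures. Thom's gradient conjecture, that the \emph{secants} to the limit point converge, was proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP} and extended to polynomially bounded structures in \cite{KP}. Convergence of secants does not control the tangent, or the behavior inside thin horns around the limiting direction.

Non-oscillation is classical in the plane. In $\R^3$ there are partial results by Sanz \cite{Sanz} and by Fortuny and Sanz \cite{FS}; see \cite{CMS} for the structure of oscillating trajectories in that dimension. Grandjean and Sanz \cite{GS} treated isolated surface singularities. Colding and Minicozzi \cite{CM} proved convergence of tangents for $C^2$ arrival time functions of mean curvature flow. To our knowledge, both conjectures were open for general analytic functions in dimension three and higher.

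We use several earlier ideas. The study of asymptotic critical values on small spheres, together with a bounded control function, comes from \cite{KMP}. The reparametrization of the values of $f$ by means of extremal points on level sets comes from \cite{Kur}. Lemma~\ref{lem:BL} is a parametric inequality of Bochnak--{\L}ojasiewicz type. The curved fibers of our solid tubes are modeled on Epstein's envelopes of horospheres \cite{Epstein}. The final induction parallels the distinction in valuation theory between immediate extensions and extensions of the value group.

\section{Preliminaries: Tame Functions and Their Derivatives}
Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps \emph{definable}. The reader may take this word to mean ``globally subanalytic''. Semialgebraic functions and restrictions of analytic functions to compact boxes are then definable.

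We use the standard facts in \cite{vdD,vdDM}: $C^3$ cell decomposition, monotonicity, definable choice and dimension theory. In particular, every definable set is a finite union of graphs of $C^1$ maps with bounded derivative over open subsets of coordinate subspaces (see also \cite{KP}).

We also use the \emph{preparation theorem} \cite{vdDS} (for subanalytic functions, see \cite{Par,LR}). It states that if $\varphi:\R^m\times\R\to\R$ is definable, then $\R^m\times\R$ is covered by finitely many definable sets, on each of which
\begin{equation}\label{eq:prep}
\varphi(b,s)=A(b)\,|s-\theta(b)|^{\lambda}\,U(b,s),\qquad \tfrac12\le U\le2,\quad s\ne\theta(b),
\end{equation}
with $A,\theta,U$ definable and $\lambda\in\R$.

The next two lemmas follow from \eqref{eq:prep} and are proved in Appendix~\ref{app:tame}. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means comparability up to such constants.

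\begin{lemma}[One Variable]\label{lem:one}
Let $\varphi(b,s)$ be definable.
\begin{enumerate}
\item[(i)] There are finitely many definable functions $e_i(b)$ such that, for $s\notin\{e_i(b)\}$, the derivative $\partial_s\varphi$ exists and $\min_i|s-e_i(b)|\cdot|\partial_s\varphi|\le C|\varphi|$.
\item[(ii)] If $\varphi$ is bounded, there are a rational $\alpha>0$ and finitely many definable functions $s_i(b)>0$ such that, for positive $s\notin\{s_i(b)\}$,
\[
\min\{1,|s\,\partial_s\varphi|\}\le C\sum_i\min\{s/s_i(b),\,s_i(b)/s\}^{\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Parametric Gradient Inequality]\label{lem:BL}
Let $Y(b,s,v)$ be definable and, for each $b$, of class $C^1$ on an open set of pairs $(s,v)\in\R\times\R^m$. Then there are finitely many definable functions $e_i(b)$ such that
\[
\min_i|s-e_i(b)|\cdot|\partial_sY|\le C\big(|Y|+|v|\,|\nabla_vY|\big).
\]
\end{lemma}

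\begin{definition}[Site]
A \emph{site} on a definable manifold $\Sigma$ is an ultrafilter of definable subsets of $\Sigma$, all with nonempty interior. A statement holds \emph{near the site} if it holds on some member. A curve \emph{tends to the site} if it is eventually in each member. A \emph{germ} is a definable function considered near the site.
\end{definition}

Near the site, every germ is $C^3$ and has constant sign. For germs, $\varphi=O(\psi)$ means that $|\varphi|\le C|\psi|$ near the site. Similarly, $\varphi=o(\psi)$ means that for each $\varepsilon>0$ we have $|\varphi|\le\varepsilon|\psi|$ near the site. If $\varphi\neq O(\psi)$, then $\psi=o(\varphi)$. Along a curve that tends to the site, each germ has a limit in $[-\infty,\infty]$, because it can be compared with every constant.

\begin{lemma}[Estimates Uniform in a Fiber]\label{lem:fiber}
Let $Y(b,v)$ be definable and $C^1$ on an open subset of $\Sigma\times\R^m$ on which $v$ is bounded. The following hold near any site on $\Sigma$.
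\begin{enumerate}
\item[(i)] The supremum over $v$ of $|d_bY|/(|Y|+|\nabla_vY|)$ is finite, with the convention $0/0=0$.
\item[(ii)] There is a bounded vector of germs $\phi$ such that $|d_bY\cdot\zeta|\le|d\phi\cdot\zeta|\,(1+|\nabla_vY|)$ for all tangent vectors $\zeta$ and all $v$ with $|Y|\le1$.
\item[(iii)] There are germs $c_1<\dots<c_J$ such that $\min_j|Y-c_j|\le C|\nabla_vY|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:BL} to each coordinate of a definable chart of $\Sigma$. The graphs of the $e_i$ are nowhere dense. For (iii), apply Lemma~\ref{lem:BL} to $Y(b,v)-s$ and evaluate at $s=Y(b,v)$.

For (ii), consider the covectors $\omega(v)=d_bY/(1+|\nabla_vY|)$ with $|Y(b,v)|\le1$. By (i), they form a bounded set for each $b$. Choose definable points $v_i(b)$ such that the $\omega(v_i)$ form a basis of the span of this set, with at least half the supremal volume. By Cramer's rule, every $\omega(v)$ is a combination of the $\omega(v_i)$ with coefficients in $[-2,2]$. Put $Y_i(b)=Y(b,v_i(b))$. The chain rule gives $|\omega(v_i)\cdot\zeta|\le|dY_i\cdot\zeta|+|dv_i\cdot\zeta|$. So a constant multiple of $(Y_i,v_i)_i$ serves as $\phi$.
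\end{proof}

\section{Analysis of the Trajectories of GF/RGF}
\subsection{Non-Oscillation}
\begin{assumption}[Tameness]\label{ass}
The function $f$ is definable and $C^2$ on a definable open set $\Omega\subset\R^n$, and $x:[0,T)\to\Omega$ solves \eqref{eq:GF}, where $0<T\le\infty$.
\end{assumption}

\begin{remark}
The trajectory may converge, approach $\partial\Omega$, or be unbounded. Critical points may be degenerate and non-isolated. Limits along the trajectory, and the word ``eventually'', refer to $t\to T$.
\end{remark}

\begin{theorem}[Non-Oscillation]\label{thm:main}
Under Assumption~\ref{ass}, for every definable set $A\subset\R^n$, either $x(t)\in A$ eventually or $x(t)\notin A$ eventually. Consequently, $\varphi(x(t))$ is eventually $C^1$ and monotone for every definable $\varphi:\R^n\to\R$.
\end{theorem}

We first derive its consequences.

\begin{corollary}[Finiteness and Arnold--Thom Conjectures]\label{cor:analytic}
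Let $f$ be analytic on a real-analytic Riemannian manifold, and let $x(t)$, $t\ge0$, be a nonconstant gradient trajectory with a limit point $x^\star$.
\begin{enumerate}
\item[(i)] For every subanalytic set $A$, the set $\{t\ge0:x(t)\in A\}$ is a finite union of points and intervals.
\item[(ii)] In any analytic chart at $x^\star$, the unit tangent $\dot x/|\dot x|$ has finite variation on a tail of the trajectory. In particular, it converges.
\end{enumerate}
\end{corollary}

\begin{proof}
By \cite{Loj}, $x(t)\to x^\star$. By the Janet--Cartan theorem, a neighborhood of $x^\star$ has an analytic isometric embedding in a Euclidean space. Extend $f$ by composing it with the nearest-point projection. On the submanifold, the Euclidean gradient of the extension equals the Riemannian gradient of $f$. In a small box around $x^\star$, the extension, the chart and $A$ are globally subanalytic. So Theorem~\ref{thm:main} applies to a tail of the trajectory.

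This proves (i), because on a compact time interval the preimage of $A$ under an analytic curve has finitely many components. For (ii), each component of the unit tangent is a bounded definable function of $x$, and so is eventually monotone.
\end{proof}

\begin{corollary}[Arrival of the $q$-RGF]\label{cor:RGF}
Let $f$ be analytic, and let $x:[0,t^\star)\to\R^n$ solve \eqref{eq:RGF} with $\nabla f(x(t))\neq0$. Suppose that $x(t)$ tends to a point in the domain of $f$ as $t\to t^\star<\infty$. Then $x$ enters and leaves each subanalytic set finitely many times, and $\dot x$ has finite total variation $V$. Moreover, every grid $0=t_0<\dots<t_N=t^\star$ of mesh $\eta$ satisfies
\[
\sum_{i=0}^{N-1}\big|x(t_{i+1})-x(t_i)-(t_{i+1}-t_i)F_q(x(t_i))\big|\le V\eta .
\]
\end{corollary}

\begin{proof}
The curve is a reparametrized solution of \eqref{eq:GF}. Hence Corollary~\ref{cor:analytic}(i) applies, and $|\nabla f|$ and the components of $\nu=\nabla f/|\nabla f|$ are bounded and eventually monotone. So $\dot x=-|\nabla f|^{1/(q-1)}\nu$ has finite variation. The $i$th summand is at most $\eta$ times the variation of $\dot x$ on $[t_i,t_{i+1})$.
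\end{proof}

\subsection{Reduction to a Trichotomy}
For a nonempty, nowhere dense, definable set $Z\subset\R^d$, write $r_Z=\dist(\cdot,Z)$. The phrase ``for all $Z$'' refers to such sets. It is vacuous when $d=0$.

\begin{definition}[Guide]
Choose orthonormal coordinates and put $p(t)=(x_1,\dots,x_d)(t)$. Given a definable map $\gamma:\R^d\to\R^{n-d}$, put
\[
y(t)=(x_{d+1},\dots,x_n)(t)-\gamma(p(t)).
\]
We call $\gamma$ a \emph{guide of dimension $d$} if
\begin{equation}\label{eq:guide}
r_Z(p(t))>0\ \text{ eventually}\quad\text{and}\quad |y(t)|=o\big(r_Z(p(t))\big)\qquad\text{for all }Z,
\end{equation}
and $D\gamma(p(t))$ is eventually bounded.
\end{definition}

For a guide, the continuous curve $p$ eventually avoids the boundary of every definable set. So the definable sets that eventually contain $p(t)$ form a site $\fp$ on $\R^d$. Applying Lemma~\ref{lem:one}(i) in each coordinate, we find for every germ $\varphi$ a set $Z$ with
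\begin{equation}\label{eq:logder}
r_Z\,|\nabla\varphi|\le C|\varphi|.
\end{equation}
Suppose that $|\tilde p(t)-p(t)|=o(r_Z(p(t)))$ for all $Z$. Then $\tilde p$ also tends to $\fp$, and \eqref{eq:logder} gives
\begin{equation}\label{eq:stable}
\varphi(\tilde p(t))/\varphi(p(t))\to1\qquad\text{for every nonzero germ }\varphi .
\end{equation}
Let $M$ be the graph of $\gamma$ over an open member of $\fp$ on which $\gamma$ is $C^3$ with bounded derivative. By \eqref{eq:guide}, $\dist(x,M)\asymp|y|$.

Sections~\ref{sec:tubes} and \ref{sec:tri} prove the following statement.

\begin{proposition}[Trichotomy]\label{prop:tri}
Every guide of dimension $d<n$ satisfies one of the following.
\begin{enumerate}
\item[(A)] $y=0$ eventually.
\item[(B)] For some positive germ $w$, the quotient $y/w(p)$ tends to a nonzero vector.
\item[(C)] $y\neq0$ eventually, $y/|y|$ converges, and for each positive germ $w$ the ratio $|y|/w(p)$ tends to $0$ or to $\infty$.
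\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that some guide has $y=0$ eventually, as is automatic when $d=n$. Then $x=(p,\gamma(p))$ eventually, and the first assertion holds because $\fp$ is an ultrafilter. Assume, for a contradiction, that no such guide exists. Guides of dimension zero exist, so there is a largest dimension $d<n$ of a guide.

\emph{Step 1: no guide of dimension $d$ satisfies (C).} If one does, rotate the last $n-d$ coordinates so that $y/|y|\to(1,0,\dots,0)$. We claim that $(\gamma_2,\dots,\gamma_{n-d})$, viewed as a map of $(p,x_{d+1})$, is a guide of dimension $d+1$.

Its error is $o(|y|)$, so it suffices to show that $(p,x_{d+1})$ eventually has distance at least $\varepsilon|y|$ from each nowhere dense definable $Z\subset\R^{d+1}$, for some $\varepsilon>0$. Over a member of $\fp$, the set $Z$ is a finite union of graphs of functions $\gamma_1+h_i$. Let $(\tilde p,s)$ be within $\varepsilon|y|$ of $(p,x_{d+1})$. If $\varepsilon$ is small, then eventually $s-\gamma_1(\tilde p)\in[|y|/2,2|y|]$. By (C) and \eqref{eq:stable}, each $|h_i(\tilde p)|/|y|$ tends to $0$ or $\infty$. So $(\tilde p,s)\notin Z$. This proves the claim, which contradicts the choice of $d$.

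\emph{Step 2: consequences of (B).} Every guide of dimension $d$ therefore has $y/w(p)\to y_\infty\neq0$ for some $w$. This has two consequences.
\begin{enumerate}
\item[(a)] The map $\gamma+wy_\infty$ is a guide with error $o(|y|)$. Its derivative is bounded by \eqref{eq:guide} and \eqref{eq:logder}.
\item[(b)] For every nonempty definable $A$, either $\dist(x,A)=O(|y|)$ or $|y|=o(\dist(x,A))$. Indeed, $\dist(x,A)$ differs by at most $|y|$ from the germ $\dist((p,\gamma(p)),A)$, which can be compared with $w$.
\end{enumerate}

\emph{Step 3: a guide of larger dimension.} Call a nonempty definable set $A$ \emph{close} if $\dist(x,A)=O(|y|)$ for every guide of dimension $d$, in any coordinates. By (b), the errors of any two such guides are comparable, in the sense that one is $O$ of the other. It follows, again by (b), that if a finite union is close, then so is one of its terms.

The set $\R^n$ is close. Take a close set $M'$ of least dimension $d'$. We may assume that $M'$ is the graph of a $C^1$ map $\gamma'$ with bounded derivative over an open set $P\subset\R^{d'}$. Extend $\gamma'$ by zero. We claim that it is a guide. This is clear if $d'=0$.

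Otherwise take $Z\subset\R^{d'}$, enlarged so that it is closed and contains $\partial P$. Let $A$ be the part of $\overline{M'}$ over $Z$. It has dimension less than $d'$, so it is not close. By (b), $\dist(x,A)>0$ eventually and $\dist(x,M')=o(\dist(x,A))$. Let $z$ be a point of $\overline{M'}$ nearest to $x$, and let $\tilde p$ be its projection to $\R^{d'}$. Eventually $\tilde p\in P\setminus Z$. Lifting a shortest segment from $\tilde p$ to $Z$ gives $\dist(z,A)\le Cr_Z(\tilde p)$. Hence $|x-z|=o(r_Z(\tilde p))$. Since $D\gamma'$ is bounded, \eqref{eq:guide} follows.

So $d'\le d$ by maximality. A set of dimension less than $d$ has a nowhere dense projection to $\R^d$, so by \eqref{eq:guide} it is not close. Thus $d'=d$. Now (a) gives a guide whose error is $o(\dist(x,M'))$, although $M'$ is close and $\dist(x,M')>0$ eventually. This contradiction proves the first assertion.

Finally, given $\varphi$, the trajectory eventually lies in one $C^1$ cell on which $\varphi$ is $C^1$. There $\frac{d}{dt}\varphi(x(t))$ is a definable function of $x(t)$, so its sign is eventually constant.
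\end{proof}

\section{Convergence Analysis in Thin Tubes}\label{sec:tubes}
Fix a guide of dimension $d<n$. We transfer the site $\fp$ and its germs to the graph $M$. For $z\in M$, let $N(z):\R^{n-d}\to\R^n$ be a definable linear isometry onto the normal space. A positive germ $w$ is \emph{thin} if $w=o(r_Z)$ for all $Z$.

\subsection{Tube Coordinates}
Let $B=M\times(0,\infty)\subset\R^{n+1}$, with points $b=(z,\rho)$ and the induced metric. A \emph{cut} is a possibly empty set $L$ of thin germs such that $w\in L$ and $0<\tilde w=O(w)$ imply $\tilde w\in L$. Its \emph{zones} are the sets
\[
\{(z,\rho):z\in P,\ w(z)<\rho<W(z)\},
\]
where $P\in\fp$, $w\in L\cup\{0\}$, and $W$ is either $\infty$ or a positive germ outside $L$. By cell decomposition, the zones generate a site $\fp_L$ on $B$.

For a thin germ $w$, write $\fp_w$ for the site of the cut $\{\tilde w>0:\tilde w=O(w)\}$, and put $u=\rho/w(z)$. We call the level sets of $u$ the \emph{leaves}. Each member of $\fp_w$ contains, for all sufficiently large real $R$, the part of the leaf $u=R$ over some member of $\fp$.

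A \emph{tube} consists of a base, a site, and a map $\Phi(b,v)=z+\rho E(b,v)$. We use two kinds.
\begin{itemize}
\item In a \emph{hollow tube}, the base is $B$ and the site is some $\fp_L$. The fiber is the sphere $|v|=1$, and $E=N(z)v$. We set $\xi=0$. To apply Lemma~\ref{lem:fiber}, we extend functions of $v$ to $\frac12<|v|<2$ so that they are constant on rays.
\item In a \emph{solid tube} with thin profile $w$, the base is a leaf. The fiber is the ball $|v|<2$, and
\[
E=N(z)v+\chi\,\xi,\qquad \xi=\rho\,\nabla_M\log w,\qquad
\chi=\frac{1-|v|^2}{1+\sqrt{1+|\xi|^2(1-|v|^2)}} .
\]
The site is either $\fp$, transferred to the leaf $u=1$, or $\fp_w$. In the second case $u$ is a frozen parameter: germs are functions on $B$, but gradients, tangent vectors and curves are always taken along leaves.
\end{itemize}
The two maps agree when $|v|=1$.

\begin{lemma}[Thinness]\label{lem:thin}
At each of these sites, every germ satisfies $\rho|\nabla\varphi|=O(|\varphi|)$, and every bounded germ satisfies $\rho|\nabla\varphi|=o(1)$. At $\fp_w$, every bounded germ satisfies $\rho|\nabla\varphi|=O(u^{-\alpha})$ for some rational $\alpha>0$. On $B$, these estimates hold for the full gradient.
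\end{lemma}

\begin{proof}
On the leaf $u=1$, this follows from \eqref{eq:logder}. At $\fp_L$, the ratio of $\rho$ to any positive germ of $z$ tends to $0$ or $\infty$. So Lemma~\ref{lem:one} gives $\rho|\partial_\rho\varphi|=O(|\varphi|)$, and it gives $\rho|\partial_\rho\varphi|=o(1)$ if $\varphi$ is bounded. Lemma~\ref{lem:BL} with $v=\rho$ then gives $r_Z|\nabla_z\varphi|\le C|\varphi|$ for some $Z$, and $\rho=o(r_Z)$.

At $\fp_w$, consider a positive germ $s(z)$. If $s=O(w)$, then $s/\rho=O(1/u)$. Otherwise $\rho\le\sqrt{ws}$ near the site, which means $\rho/s\le1/u$. Applying this to $r_Z$ and to the $s_i$ of Lemma~\ref{lem:one}(ii) gives the power bound.
\end{proof}

By \eqref{eq:logder}, $\xi=o(1)$. Thus $a\triangleq(N,\xi)$ is a bounded vector of germs.

\paragraph{Lifts.}
A \emph{lift} is a $C^1$ curve $(b(t),v(t))$ with $x(t)=\Phi(b(t),v(t))$. By \eqref{eq:logder}, the curvature of $M$ is $O(1/r_Z)$ for some $Z$. So \eqref{eq:guide} shows that $x(t)$ eventually has a unique nearest point $z(t)\in M$. This point is $C^1$ in $t$ and tends to $\fp$. Put $\rho(t)=|x(t)-z(t)|$. Where $\rho(t)>0$, the pair $(z(t),\rho(t))$ is the base point of the \emph{hollow lift}.

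Now fix a thin $w$ and a real $R>0$. After rescaling by $Rw(z(t))$ around $z(t)$, the solid map on the leaf $u=R$ becomes $C^1$-close, on bounded sets, to a linear isometry. This follows from Lemma~\ref{lem:thin} and \eqref{eq:stable}. Hence, at late times with $\rho(t)<\frac32Rw(z(t))$, there is a unique \emph{solid lift} on this leaf with base point within $O(w)$ of $z(t)$. It is $C^1$, and its base point tends to $\fp$. When $\rho(t)=Rw(z(t))$, it coincides with the hollow lift.

An estimate for a lift holds \emph{near the site} if it holds whenever $b(t)$ is in a suitable member.

\subsection{The Equations of Motion}
Fix a tube, and put $G=f\circ\Phi$ on the open set where $\Phi\in\Omega$. For a germ $c$, define
\[
F=\frac{G-c}{\rho^2},\qquad g=|\nabla_vF|=\frac{|\nabla_vG|}{\rho^2},\qquad \delta\varphi=\delta_c\varphi=-\ip{\nabla c}{\nabla\varphi}.
\]
Thus $\delta$ is differentiation along the gradient flow of $c$ on the base.

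\begin{lemma}[Decoupling]\label{lem:motion}
Near the site, every lift satisfies
\begin{align}
|\dot b+\nabla c|&\le C\rho\,(|\delta a|+|F|+g),\label{eq:D1}\\
|\dot v+\nabla_vF|&\le C|\delta a|+o(1)(|F|+g).\label{eq:D2}
\end{align}
In particular, every bounded germ $\varphi$ satisfies
\begin{equation}\label{eq:D3}
\big|\tfrac{d}{dt}\varphi(b)-\delta\varphi\big|\le o(1)(|\delta a|+|F|+g).
\end{equation}
\end{lemma}

\begin{proof}
For a tangent vector $\zeta=(\zeta_z,\zeta_\rho)$ of the base, put $H\zeta=\zeta_z+\zeta_\rho E$. Then
\[
d_b\Phi\cdot\zeta=H\zeta+\rho\,\partial_\zeta E,\qquad |\partial_\zeta E|\le C|da\cdot\zeta| .
\]
In both kinds of tube,
\begin{equation}\label{eq:key}
\ip{\zeta_z}{E}+\tfrac12\zeta_\rho(|E|^2-1)=0 .
\end{equation}
In a hollow tube, both terms vanish. In a solid tube, $\zeta_\rho=\ip{\xi}{\zeta_z}$, so $\ip{\zeta_z}{E}=\chi\zeta_\rho$, while $|E|^2=|v|^2+\chi^2|\xi|^2=1-2\chi$.

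Identity \eqref{eq:key} has three consequences:
\[
\ip{H\zeta}{H\tilde\zeta}=\ip{\zeta}{\tilde\zeta},\qquad
\ip{H\zeta}{\partial_vE}=0,\qquad
\ip{H\zeta}{\partial_{\tilde\zeta}E}=\ip{H\tilde\zeta}{\partial_\zeta E}.
\]
The first follows by expanding, and the second by differentiating in $v$. For the third, take $\zeta,\tilde\zeta$ to be coordinate fields and differentiate \eqref{eq:key} along $\tilde\zeta$. The terms other than $\ip{H\zeta}{\partial_{\tilde\zeta}E}$ are symmetric in $\zeta$ and $\tilde\zeta$. Therefore, for a tangent vector $\nu$ of the fiber,
\begin{align*}
\ip{d_b\Phi\,\zeta}{d_b\Phi\,\tilde\zeta}&=\ip{\zeta}{\tilde\zeta}+O(\rho\,|da\cdot\zeta|\,|\tilde\zeta|),\\
\ip{d_b\Phi\,\zeta}{d_v\Phi\,\nu}&=O(\rho^2|da\cdot\zeta|\,|\nu|).
\end{align*}
Also $d_v\Phi^{\top}d_v\Phi=\rho^2(I+o(1))$, because $\xi=o(1)$.

Equation \eqref{eq:GF} gives $d_b\Phi^\top\dot x=-\nabla_bG$ and $d_v\Phi^\top\dot x=-\nabla_vG$. Substituting $\dot x=d_b\Phi\,\dot b+d_v\Phi\,\dot v$ and using $\rho|da|=o(1)$, we obtain
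\begin{equation}\label{eq:raw}
\rho^{-1}|\dot b+\nabla_bG|\le C|\dot a|+o(1)|\dot v|,\qquad
|\dot v+\nabla_vF|\le C|\dot a|+o(1)|\dot v| .
\end{equation}

Next we show that $\rho|\nabla_bF|\le C(|F|+g)$. By Lemma~\ref{lem:fiber}(i), there is a definable $v(b)$ at which $|\nabla_bF|/(|F|+g)$ is at least half its supremum. At that point,
\[
|\nabla_bF|\le|\nabla[F(b,v(b))]|+g\,|dv(b)|,
\]
and Lemma~\ref{lem:thin} gives the bound. Consequently $|\nabla_bG-\nabla c|\le C\rho(|F|+g)$.

Finally, $|\dot a|\le|\delta a|+o(1)\rho^{-1}|\dot b+\nabla c|$. Inserting these two estimates in \eqref{eq:raw} and absorbing the $o(1)$ terms gives \eqref{eq:D1} and \eqref{eq:D2}. Estimate \eqref{eq:D3} follows from \eqref{eq:D1} and Lemma~\ref{lem:thin}.
\end{proof}

\subsection{One-Way Levels}
A germ $k$ is \emph{$c$-small} if $|k|\le|\delta_c\phi|$ for some bounded vector of germs $\phi$. Sums and constant multiples of $c$-small germs are $c$-small. If $\Delta>0$ is not $c$-small, then every $c$-small germ is $o(\Delta)$.

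Let $c_1<\dots<c_J$ be given by Lemma~\ref{lem:fiber}(iii) for $G$, so that
\begin{equation}\label{eq:crit}
\min_j|G-c_j|\le C\rho^2g .
\end{equation}
Put $\Delta_j=(c_{j+1}-c_j)/\rho^2$. Call the gap $j$ \emph{wide} if $\Delta_j$ is not $c_j$-small.

\begin{lemma}[Barriers and Bands]\label{lem:barrier}
\leavevmode
\begin{enumerate}
\item[(i)] Let $c$ be any germ, let $\Delta>0$ be a germ that is not $c$-small, and let $\Theta\subset[0,1]$. Suppose that $\Delta\le Cg$ near the site whenever $F/\Delta\in\Theta$. Then, near the site, every lift satisfies $\frac{d}{dt}(F/\Delta)<0$ whenever $F/\Delta\in\Theta$. This applies in particular to $(c_j,\Delta_j)$ with $\Theta=[\frac13,\frac23]$ when $j$ is wide.
\item[(ii)] For each wide $j$, choose $\tau_j\in[\frac13,\frac23]$ and put $m_j=c_j+\tau_j\rho^2\Delta_j$. These levels divide the line into bands. For each band there are a germ $c$, a $c$-small germ $k_*\ge0$ and a constant $C_0$ such that, near the site,
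\begin{equation}\label{eq:band}
|F|\le C_0\,g+k_*
\end{equation}
whenever $G$ lies in that band.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi$ be given by Lemma~\ref{lem:fiber}(ii) for $F/\Delta$. Then $|\delta a|+|\delta\phi|=o(\Delta)$. When $F/\Delta\in\Theta$, estimates \eqref{eq:D2} and \eqref{eq:D3} give
\[
\frac{d}{dt}\frac F\Delta\le\frac{\ip{\nabla_vF}{\dot v}}{\Delta}+|\dot\phi|\Big(1+\frac g\Delta\Big)
\le\frac{-g^2+o(1)(\Delta+g)^2}{\Delta}<0 .
\]
The particular case follows from \eqref{eq:crit}.

(ii) By Lemma~\ref{lem:thin}, $|\delta_{c_{j+1}}\phi-\delta_{c_j}\phi|=o(\Delta_j)$ for bounded $\phi$. So if the gap $j$ is not wide, then $\Delta_j$ is also $c_{j+1}$-small, and the two notions of smallness coincide. The values $c_j$ in one band are separated by gaps that are not wide. Let $c$ be one of these values, and let $k_*$ be the sum of the corresponding $\Delta_j$. The distance from $G$ to the nearest $c_j$ in its band is at most $2\min_j|G-c_j|$. Now use \eqref{eq:crit}.
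\end{proof}

\subsection{Finite Transverse Length}
The next lemma is the main estimate. Its proof uses $F/\kappa$ as a bounded Lyapunov function, where the scale $\kappa(t)$ is fitted to the trajectory.

\begin{lemma}[Length]\label{lem:length}
Let a germ $c$, a $c$-small germ $k_*\ge0$ and a constant $C_0$ be given. There are a member $\mathcal U$ of the site and a constant $C_*$ with the following property. If a lift satisfies $b(t)\in\mathcal U$ and \eqref{eq:band} on a compact time interval $I$, then
\[
\int_I(g+|F|+|\delta a|)\,dt\le C_* .
\]
\end{lemma}

\begin{proof}
We shrink $\mathcal U$ finitely many times. No constant depends on $I$.

\emph{Step 1: a bounded coordinate for the scale.} For $\kappa>0$, let $h(b,\kappa)\le1$ be the supremum of $|F|/(\kappa+g)$ over all $v$ with $|F|\le\kappa$. Choose a definable $v(b,\kappa)$ that attains at least half of it, and put $\Gamma=(v,F(b,v)/\kappa)$. If there is no admissible $v$, put $h=0$ and $\Gamma=0$. The map $\Gamma$ is bounded. Differentiating its last component in $\kappa$ gives $|F|/\kappa\le|\kappa\,\partial_\kappa\Gamma|(1+g/\kappa)$. Hence $h\le2|\kappa\,\partial_\kappa\Gamma|$, except at finitely many definable values of $\kappa$.

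Apply Lemma~\ref{lem:one}(ii) to $\Gamma$, and add these exceptional values to the $s_i$. For a large constant $C$, the function
\[
S(b,\kappa)=C\sum_i\frac{\kappa^\alpha}{\kappa^\alpha+s_i(b)^\alpha}
\]
then satisfies $\kappa\,\partial_\kappa S\ge h$ for all $\kappa>0$. It is bounded, it is $C^1$ with $\partial_\kappa S>0$ for $\kappa>0$, and $S(b,0)=0$. Let $\kappa=K(b,\sigma)$ be the inverse of $\sigma=S(b,\kappa)$, and define
\[
Y(b,v,\sigma)=F(b,v)/K(b,\sigma).
\]
Where $|Y|\le1$, we have
\begin{equation}\label{eq:Ysigma}
|\nabla_vY|=\frac g\kappa,\qquad |\partial_\sigma Y|=\frac{|F|}{\kappa^2\,\partial_\kappa S}\le\frac{\kappa+g}{\kappa}.
\end{equation}

\emph{Step 2: the differential inequality.} Let $\phi$ be given by Lemma~\ref{lem:fiber}(ii) for $Y$, with the bounded fiber variables $(v,\sigma)$. Define the $c$-small germ
\[
k=2k_*+C_1(|\delta a|+|\delta\phi|),\qquad C_1\ge1 .
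\]
Let $\sigma(t)>0$ be locally Lipschitz, with $\kappa=K(b,\sigma)\ge\max\{k,|F|\}$. By \eqref{eq:D2}, \eqref{eq:D3} and \eqref{eq:Ysigma}, almost everywhere
\begin{equation}\label{eq:energy}
\dot Y-\partial_\sigma Y\,\dot\sigma
\le\frac{\ip{\nabla_vF}{\dot v}}\kappa+2|\dot\phi|\,\frac{\kappa+g}{\kappa}
\le\frac{-g^2+\beta(\kappa+g)^2}{\kappa},
\end{equation}
where $\beta=C/C_1+o(1)$. Fix $C_1$ and shrink $\mathcal U$ so that $\beta\le\frac14(1+2C_0)^{-2}$.

Put $\mathcal I=\int_I(k+g)\,dt$, which is finite. Let $\varepsilon>0$, to be fixed at the end. For a bounded scalar germ $\psi$, the sign of $\delta\psi$ is constant near the site, and $|\int_I\dot\psi|\le2\sup|\psi|$. So \eqref{eq:D3} and \eqref{eq:band} give, after shrinking $\mathcal U$,
\begin{equation}\label{eq:var}
\int_I\big(|\delta\psi|+|\dot\psi|\big)\,dt\le4\sup|\psi|+\varepsilon\mathcal I .
\end{equation}
We use \eqref{eq:var} for only finitely many germs: $S(b,k)$ and the components of a vector that witnesses the smallness of $k$. In particular, $\int_Ik\le C(1+\varepsilon\mathcal I)$. The constants $C$ below do not depend on $\varepsilon$.

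\emph{Step 3: the times when $|F|>k$.} At these times, \eqref{eq:band} gives $0<|F|\le2C_0g$. Apply \eqref{eq:energy} with $\kappa=|F|$, so that $Y=\pm1$ and $\dot Y=0$. This gives $\partial_\sigma Y\,\dot\sigma\ge g^2/(2\kappa)$. By \eqref{eq:Ysigma},
\[
\Big|\frac d{dt}S(b,|F|)\Big|\ge\frac{g}{2(1+2C_0)}>0 .
\]
Consequently, the continuous function
\[
S_0(t)=S\big(b,\max\{k,|F|\}\big)
\]
is monotone on each component of $\{|F|>k\}$. Outside these components it equals $S(b,k)$. Hence its variation on $I$ exceeds that of $S(b,k)$ by at most $2\sup S$. Also $\int_{\{|F|>k\}}|F|\le C\operatorname{Var}_IS_0$. With \eqref{eq:var}, we obtain
\begin{equation}\label{eq:obstacle}
\operatorname{Var}_IS_0+\int_IK(b,S_0)\,dt\le C(1+\varepsilon\mathcal I).
\end{equation}

\emph{Step 4: the choice of scale.} Add to $S_0$ a positive constant so small that the sum stays below $\sup S$ and the integral in \eqref{eq:obstacle} increases by at most $1$. Lemma~\ref{lem:majorant} in Appendix~\ref{app:majorant} then gives a positive Lipschitz function $\sigma\ge S_0$ such that, with $\kappa=K(b,\sigma)$,
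\[
|\dot\sigma|\le\kappa,\qquad\int_I\kappa\,dt\le C(1+\varepsilon\mathcal I).
\]
For this choice, \eqref{eq:Ysigma} and \eqref{eq:energy} yield
\[
\dot Y\le-\frac{g^2}{2\kappa}+\frac\kappa2+(\kappa+g)\le-g+4\kappa ,
\]
where we used $g^2/(2\kappa)\ge2g-2\kappa$. Since $|Y|\le1$, it follows that $\int_Ig\le2+4\int_I\kappa$. Thus $\mathcal I\le C(1+\varepsilon\mathcal I)$. Taking $\varepsilon=1/(2C)$ bounds $\mathcal I$, and \eqref{eq:band} gives the conclusion.
\end{proof}

\begin{corollary}[Transverse Convergence]\label{cor:conv}
If a lift is defined eventually and $b(t)$ tends to the site, then $v(t)$ converges.
\end{corollary}

\begin{proof}
Take all $\tau_j=\frac12$. By Lemma~\ref{lem:barrier}(i), at late times each level $m_j$ can be crossed only downward. So $G$ eventually stays in one band, and \eqref{eq:band} holds. Lemma~\ref{lem:length} and \eqref{eq:D2} show that $|\dot v|$ is integrable up to $T$.
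\end{proof}

\section{Proof of the Trichotomy}\label{sec:tri}
Corollary~\ref{cor:conv} requires the trajectory to stay in one tube. It remains to exclude repeated excursions between widely separated distances from $M$. We do this by joining the barriers of a hollow tube to those of a solid tube.

Let $z(t)$ be the nearest point of $M$ to $x(t)$, and let $\rho(t)\asymp|y(t)|$ be the distance. Define
\[
L=\{w>0:\ \rho(t)/w(z(t))\not\to0\}.
\]
By \eqref{eq:guide}, every element of $L$ is thin, so $L$ is a cut.

\begin{lemma}[No Repeated Excursions]\label{lem:exc}
If $\rho(t)/w(z(t))$ is unbounded as $t\to T$ for every $w\in L$, then it tends to $\infty$ for every $w\in L$.
\end{lemma}

\begin{proof}
Take the germs $c_j$ and $\Delta_j$ of the hollow tube at $\fp_L$. Fix a zone $\mathcal Z$ of $L$ on which the $c_j$ are $C^3$ and ordered, \eqref{eq:crit} holds, and each gap satisfies one of two alternatives:
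\begin{enumerate}
\item[(1)] the conclusion of Lemma~\ref{lem:barrier}(i) holds on $\mathcal Z$, with $\Theta=[\frac13,\frac23]$;
\item[(2)] $\Delta_j\le|\delta_{c_j}\phi|$ on $\mathcal Z$, for a bounded definable $\phi$.
\end{enumerate}
It suffices to treat $w\in L$ that is at least the lower edge of $\mathcal Z$. Put $u(t)=\rho(t)/w(z(t))$. At late times with $u(t)>1$, the hollow lift lies in $\mathcal Z$.

The zone $\mathcal Z$ also belongs to $\fp_w$, so we may use the same $c_j$ for the hollow tube at $\fp_w$. From now on, ``wide'' refers to that tube. A wide gap cannot satisfy (2), so it satisfies (1).

\emph{Step 1: a wide gap contains a barrier of the solid tube.} Fix a wide $j$. Let $\delta$ and $\bar\delta$ be the operators defined by $c_j$ in the hollow and solid tubes at $\fp_w$. They differ by the component of $\nabla c_j$ normal to the leaves. Since $|\nabla\log u|\ge1/\rho$, Lemma~\ref{lem:thin} gives, for each bounded germ $\varphi$,
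\[
|\delta\varphi-\bar\delta\varphi|\le\rho|\nabla\varphi|\,|\delta\log u|\le Cu^{-\alpha}|\delta\log u|=\frac C\alpha\,|\delta(u^{-\alpha})| .
\]
The germ $u^{-\alpha}$ is bounded. So a germ that is $c_j$-small in the solid tube is also $c_j$-small in the hollow tube. Hence $\Delta_j$ is not $c_j$-small in the solid tube.

Let $\bar c_i$ be the finitely many germs of \eqref{eq:crit} for the solid tube. Choose a real $\tau_j\in[\frac13,\frac23]$ that is not the limit at $\fp_w$ of any $(\bar c_i-c_j)/(\rho^2\Delta_j)$. Then Lemma~\ref{lem:barrier}(i) applies to $(c_j,\Delta_j)$ in the solid tube, with $\Theta=\{\tau_j\}$. We can therefore fix a real $R>1$ such that, for all wide $j$, its conclusion holds on the leaf $u=R$ over some member of $\fp$.

\emph{Step 2: joining the barriers.} Put $m_j=c_j+\tau_j\rho^2\Delta_j$ and consider
\[
D_j(t)=f(x(t))-m_j(b(t)).
\]
Here $b(t)$ comes from the hollow lift when $u(t)\ge R$, and from the solid lift on the leaf $u=R$ when $u(t)\le R$. The two lifts agree when $u(t)=R$, so $D_j$ is continuous.

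At a late zero of $D_j$, each applicable formula has a strictly negative derivative, by (1) and Step 1. Thus $D_j$ is positive just before such a zero and negative just after it. So there is at most one late zero. It follows that, at all late times with $u(t)\ge R$, the hollow lift lies in one fixed band.

\emph{Step 3: the radial motion has a preferred direction.} Apply Lemma~\ref{lem:barrier}(ii) to this band, and then Lemma~\ref{lem:length}, in the hollow tube at $\fp_w$. Let $c$ be the resulting germ. By \eqref{eq:D1} and Lemma~\ref{lem:thin},
\[
\Big|\frac d{dt}\log u-\delta_c\log u\Big|\le C(|\delta a|+|F|+g).
\]
The germ $\delta_c\log u$ has constant sign. Hence there are a member $\mathcal U\in\fp_w$, a sign $s\in\{-1,1\}$ and a constant $C_2$ such that
\begin{equation}\label{eq:oneway}
s\,\big(\log u(t_2)-\log u(t_1)\big)\le C_2
\end{equation}
for every late interval $[t_1,t_2]$ on which the hollow lift stays in $\mathcal U$.

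Suppose that $\liminf u(t)<\infty$. Choose a real $R_1>\max\{R,\liminf u\}$ so large that, for each real $R_2$, the hollow lift is in $\mathcal U$ at all late times with $R_1\le u(t)\le R_2$. Since $u(t)$ is unbounded, it crosses $[R_1,R_2]$ in both directions at arbitrarily late times. This contradicts \eqref{eq:oneway} when $R_2>e^{C_2}R_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
The bounded germs $D\gamma$ and $N$ have limits $D\gamma_\infty$ and $N_\infty$ at $\fp$. Put $\Lambda=(-D\gamma_\infty,\,I)$. Its kernel is the limiting tangent space of $M$, so $\Lambda N_\infty$ is invertible. For either kind of lift, with base point $(z,\rho)$, the mean value theorem gives
\begin{equation}\label{eq:convert}
y=\rho\,\big(\Lambda N_\infty v+o(1)\big).
\end{equation}

Suppose first that $\rho(t)=O(w(z(t)))$ for some $w\in L$. Multiplying $w$ by a constant, we may assume that $\rho(t)\le w(z(t))$. The solid lift on the leaf $u=1$ then exists eventually and tends to its site. By Corollary~\ref{cor:conv}, \eqref{eq:convert} and \eqref{eq:stable}, the quotient $y/w(p)$ converges. The limit is nonzero because $w\in L$. This is (B).

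Otherwise, Lemma~\ref{lem:exc} shows that $\rho(t)/w(z(t))$ tends to $\infty$ for $w\in L$. By definition, it tends to $0$ for every other positive germ. If $\rho(t)>0$ eventually, then the hollow lift tends to $\fp_L$. Corollary~\ref{cor:conv}, \eqref{eq:convert} and \eqref{eq:stable} now give (C).

In the remaining case, $\rho(t)$ vanishes at arbitrarily late times. Then $L$ is empty, and $M\subset\Omega$ near $\fp$. Consider the vector of germs $N^\top\nabla f$ on $M$.

Suppose that its $i$th component is a nonzero germ. Let $\ell(x)$ be the $i$th component of $N(z)^\top(x-z)$, where $z$ is the nearest point of $M$ to $x$. The continuous definable function $\ip{\nabla\ell}{\nabla f}$ does not vanish on $M$ near $\fp$. So it does not vanish within distance $w(z)$ of $z$, for some positive germ $w$. Since $L$ is empty, the trajectory eventually stays in that region. Then $\ell(x(t))$ is strictly monotone, which is impossible because it has arbitrarily late zeros.

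Hence $\nabla f$ is tangent to $M$ near $\fp$. By uniqueness of solutions of \eqref{eq:GF}, the set of late times with $\rho(t)=0$ is both open and closed. This gives (A).
\end{proof}

\section{Conclusion}
We proved that gradient trajectories of analytic functions, and of all $C^2$ functions definable in a polynomially bounded o-minimal structure, do not oscillate. In the analytic case this establishes the finiteness and Arnold--Thom conjectures. For the $q$-RGF, it gives a velocity of finite variation up to the settling time, and hence a first-order bound on the sum of the local Euler errors.

Three questions remain open here. Our estimates use polynomial boundedness, so they do not cover structures that contain the exponential function. The signed gradient flow of \cite{RB,ZBR} is not a reparametrization of GF, and we do not know whether it can switch infinitely often on an analytic function. Finally, Corollary~\ref{cor:RGF} is a consistency statement, and we have not proved a counterpart of Theorem~\ref{thm:main} for the Euler iterates themselves.

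\appendix
\section{Proofs of Lemmas~\ref{lem:one} and \ref{lem:BL}}\label{app:tame}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
(i) Choose the points $e_i(b)$ so that they include $0$ and the centers $\theta(b)$ of \eqref{eq:prep}. We also require that on each complementary interval one formula \eqref{eq:prep} holds, $\varphi$ is $C^1$, and $|\partial_s\varphi|$ is monotone. Let $D=\min_i|s-e_i(b)|$. On $[s-D/2,s+D/2]$ we have $|\varphi|\le C|\varphi(b,s)|$. On one half of this interval, $|\partial_s\varphi|$ is at least its value at $s$. The mean value theorem on that half gives the claim.

(ii) We may treat each component of $\varphi$ separately. Apply \eqref{eq:prep} to $s\,\partial_s\varphi$. Let the $s_i(b)$ consist of $1$, the positive endpoints of the pieces, the positive points at which $\varphi$ fails to be $C^1$, and the numbers $|\theta|/2$ and $2|\theta|$ for each nonzero center $\theta$.

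On a complementary interval whose endpoints have bounded ratio, the right-hand side of the claim is bounded below, so there is nothing to prove. On each other interval, $s\,\partial_s\varphi$ has constant sign and $|s\,\partial_s\varphi|\asymp A(b)s^\lambda$, with $A$ definable. We may assume that $A>0$.

If $\lambda>0$, integration and the boundedness of $\varphi$ show that the right endpoint $s_i$ is finite and that $As_i^\lambda\le C$. So $|s\,\partial_s\varphi|\le C(s/s_i)^\lambda$. The case $\lambda<0$ is symmetric.

If $\lambda=0$, the ratio of the endpoints is bounded uniformly in $b$. Otherwise, consider the supremum of $|\varphi(b,Rs)-\varphi(b,s)|/A(b)$ over all $b$ and all $[s,Rs]$ contained in the interval. It would be a definable function of $R$ comparable to $\log R$, which \eqref{eq:prep} forbids.

Any positive rational $\alpha$ below all the nonzero $|\lambda|$ now works.
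\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BL}]
Let $m(b,s)\in[0,\infty]$ be the infimum of $(|Y|+|v||\nabla_vY|)/|\partial_sY|$ over all $v$ with $\partial_sY\neq0$. Where $m<\infty$, and for $\varepsilon>0$, choose a definable $v(b,s,\varepsilon)$ at which this ratio is at most $m+\varepsilon$. Put $\tilde Y=Y(b,s,v(b,s,\varepsilon))$, and extend $v$ and $\tilde Y$ by zero elsewhere.

Apply Lemma~\ref{lem:one}(i), with parameters $(b,\varepsilon)$, to $\tilde Y$ and to the components of $v$. Add to the resulting points $e_i(b,\varepsilon)$ the boundary points of $\{s:m(b,s)<\infty\}$. Since $\partial_sY=\partial_s\tilde Y-\ip{\nabla_vY}{\partial_sv}$, we obtain
\[
\min_i|s-e_i(b,\varepsilon)|\le C\,(m(b,s)+\varepsilon).
\]
As $\varepsilon\to0$, each $e_i(b,\varepsilon)$ has a limit in $[-\infty,\infty]$. Define $e_i(b)$ to be this limit when it is finite, and $0$ otherwise. Then $\min_i|s-e_i(b)|\le Cm(b,s)$, as required.
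\end{proof}

\section{A Slowly Varying Majorant}\label{app:majorant}
\begin{lemma}\label{lem:majorant}
Let $S_0$ be continuous and of finite variation on a compact interval $I$. Let $K(t,\sigma)$ be continuous and positive on $I\times S_0(I)$. Then there is a Lipschitz function $\sigma:I\to S_0(I)$ with $\sigma\ge S_0$ such that $|\dot\sigma|\le K(t,\sigma)$ almost everywhere and
\[
\int_IK(t,\sigma(t))\,dt\le\int_IK(t,S_0(t))\,dt+\operatorname{Var}_IS_0 .
\]
\end{lemma}

\begin{proof}
Define
\[
(\mathcal T\sigma)(t)=\max_{t'\in I}\Big(S_0(t')-\Big|\int_{t'}^tK(s,\sigma(s))\,ds\Big|\Big).
\]
This operator maps the continuous functions $I\to S_0(I)$ continuously into a uniformly Lipschitz subset of themselves. By Schauder's theorem it has a fixed point $\sigma$.

In the clock $\tau=\int K(t,\sigma)\,dt$, the function $\sigma$ is the least $1$-Lipschitz majorant of $S_0$. Every maximizing $t'$ lies in the contact set $\{\sigma=S_0\}$. The $\tau$-measure of the contact set is at most $\int_IK(t,S_0)\,dt$.

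On a component of its complement, $\sigma$ is the maximum of at most two affine functions of $\tau$, of slopes $\pm1$, which decrease away from the adjacent contact points. The $\tau$-length of the component therefore equals the variation of $\sigma$ on it. This is at most the variation of $S_0$ there, because $S_0\le\sigma$ with equality at those contact points. Summing over the components completes the proof.
\end{proof}

\end{document}
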